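# Cocircuit inequalities of bounded order for the Undirected Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ghiani–Laporte formulation of the Undirected Rural Postman Problem enforces parity by cocircuit inequalities, each given by a cut and a subset F of that cut. We determine what is lost, in deadheading cost, by keeping only those with |F| ≤ k. With p required components, the truncated integer program always has the correct value if and only if p ≤ 2k + 2. Its worst-case ratio ρ(p,k) is found exactly for all p and k. For fixed p and k, this ratio is also a threshold for branch-and-cut with these inequalities and branching on variables. A tree of polynomial size always certifies the optimum within the factor ρ(p,k), while any smaller constant factor can require exponential size. At the root, the omitted inequalities raise the bound by a factor of at most (k+2)/(k+1), which is sharp when p is unrestricted.

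**Key words.** Undirected Rural Postman Problem – cocircuit inequalities – T-joins – worst-case analysis – branch-and-cut

## 1. Introduction

This article studies the effect of truncating the parity constraints of the *Undirected Rural Postman Problem* (RPP). An instance consists of a connected graph $G=(V,E)$, costs $c\ge 0$, and a set $R\subseteq E$ of required edges forming $p$ connected components. Copies of edges must be added to $R$ so that the result is connected and has even degrees. The least cost of the added edges, or *deadheading cost*, is denoted by $z^*$. All ratios below refer to this cost.

Ghiani and Laporte (2000) showed that only the edges of a minimum spanning tree on the components ever need to be added twice. This gave them a binary formulation in which parity is expressed by the cocircuit inequalities of Barahona and Grötschel (1986). Such an inequality is specified by a cut and a subset $F$ of it, and we call $|F|$ its *order*. Their algorithm separates the connectivity inequalities, the cocircuit inequalities of order 0 (R-odd) and order 1 (R-even), and those of any order at single vertices. They report that the last class was never needed. We ask which order really suffices, and what happens below it.

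The polytope of this formulation was studied further by Theis (2005) and by Reinelt and Theis (2006), and a related binary model by Corberán, Plana, Sanchis and Segura (2024). Cocircuit inequalities can be separated in polynomial time (Padberg and Rao, 1982; Letchford, Reinelt and Theis, 2008). The RPP is polynomially solvable for fixed $p$; see Gutin, Wahlström and Yeo (2017) for this and for a faster randomized algorithm when costs are small.

We know of no worst-case analysis by order. The closest results concern the Traveling Salesman Problem (TSP). Monma, Munson and Pulleyblank (1990) bound a shortest metric tour by 4/3 times a cheapest two-connected network. Goemans (1995) computes the largest gain from several classes of cuts. Dey, Dubey and Molinaro (2023) prove exponential lower bounds on branch-and-bound trees. The number of cities, which plays the role of $p$, grows in their instances, whereas $p$ is fixed in ours.

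Our results use a number $\rho(p,k)$, given explicitly in Sect. 2, which equals 1 exactly when $p\le 2k+2$.

1. The integer program with cocircuit inequalities of order at most $k$ has worst-case ratio exactly $\rho(p,k)$ (Propositions 5 and 7).
2. For fixed $p$ and $k$, branching on variables proves the bound $z^*/\rho(p,k)$ with polynomially many nodes. When $\rho(p,k)>1$, any better constant can require $2^{\Omega(|V|)}$ nodes, even if all single-vertex inequalities are added (Propositions 6 and 7). Thus the cuts of Ghiani and Laporte admit polynomial trees for up to four components, but not for five.
3. Inequalities of order above $k$ raise the linear bound by a factor of at most $(k+2)/(k+1)$, and no smaller factor works for all $p$ (Proposition 3).
4. With all orders, $m$ variables and fixed $p$, the worst-case size of a smallest tree is $\Theta(m^{p-1})$. Adding K-C and path-bridge inequalities does not change this (Propositions 6 and 8).

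Sect. 2 presents the formulations. Linear bounds are compared in Sect. 3 and integer solutions are analyzed in Sect. 4. Small trees are constructed in Sect. 5, hard instances in Sect. 6, and conclusions follow in Sect. 7.

## 2. Formulations

As in Ghiani and Laporte (2000), the graph is preprocessed so that every vertex meets a required edge. Their preprocessing leaves such a graph unchanged if it is simple, its costs are positive, and each non-required edge is the only shortest path between its ends. All our examples have these properties.

Let $C_1,\dots,C_p$ be the components of $R$, with $p\ge2$, and let $G/R$ be obtained by shrinking each of them to a node. Let $B$ be a minimum spanning tree of $G/R$. Replacing each edge of $B$ by two parallel *twins* turns $E$ into a set $\overline E$ of $m$ edges. Cuts $\delta(S)$ are taken in $\overline E$. A *component cut* is one in which $S$ is a union of some, but not all, of the components.

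We write $x(A)=\sum_{e\in A}x_e$, $\chi^A$ for the incidence vector of $A$, and $\mathrm{odd}(A)$ for the set of vertices of odd degree in $A$. A *$W$-join* is a set $J\subseteq\overline E$ with $\mathrm{odd}(J)=W$. A *$W$-cut* is a cut $\delta(S)$ with $|S\cap W|$ odd. Put $T=\mathrm{odd}(R)$, and call $(S,F)$ *admissible* if $F\subseteq\delta(S)$ and $|F|+|S\cap T|$ is odd.

Ghiani and Laporte prove that $z^*$ is the minimum of $cx$ over the integer solutions of

$$0\le x_e\le 1\qquad(e\in\overline E),\tag{1}$$

$$x(\delta(S))\ge 2\qquad(\delta(S)\text{ a component cut}),\tag{2}$$

$$x(\delta(S)\setminus F)+\sum_{e\in F}(1-x_e)\ge 1\qquad((S,F)\text{ admissible}).\tag{3}$$

**Definition.** $P_k$ is the polytope given by (1), (2) and the inequalities (3) with $|F|\le k$. The minimum of $cx$ over $P_k$ is $LB_k$, and the minimum over its integer points is $z_k$. We write $P_\infty$ and $LB_\infty$ when all orders are present.

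For a binary vector $x$, call a vertex *wrong* if its degree in $R+x$ is odd. Such a vector violates (3) exactly when $F$ is the set of edges of $\delta(S)$ that have value 1. In that case $S$ contains an odd number of wrong vertices. This gives the following test.

**Remark.** A binary solution of (2) belongs to $P_k$ if it has exactly two wrong vertices and these are joined by $k+1$ edge-disjoint paths of edges with value 1.

We use three classical facts (see Schrijver, 2003).

- **(A)** For nonnegative costs and $|W|$ even, the least cost of a $W$-join equals the largest total weight of a fractional packing of $W$-cuts that loads no edge beyond its cost. Hence a vector $x\ge0$ with value at least 1 on every $W$-cut costs at least as much as some $W$-join (Edmonds and Johnson, 1973).
- **(B)** Constraints (1) and (3) describe the convex hull of the $T$-joins (Edmonds and Johnson, 1973; Barahona and Grötschel, 1986).
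- **(C)** A nonnegative solution of (2) dominates a convex combination of spanning trees of $G/R$. This follows from the tree packing theorem of Tutte and Nash-Williams.

The next bound is also standard.

**Proposition 1.** *If $x\ge0$ has value at least 2 on every cut of a multigraph with $N\ge2$ nodes, then a minimum spanning tree costs at most $(1-1/N)\,cx$.*

*Proof.* Let $j(t)$ be the number of components formed by the edges of cost at most $t$. The tree costs $\int_0^\infty(j(t)-1)\,dt$. When $j(t)\ge2$, the edges of cost above $t$ have $x$-value at least $j(t)\ge\frac N{N-1}(j(t)-1)$. Integrating over $t$ gives the result. □

**Definition.** If $p\le 2k+2$, put $\rho(p,k)=1$. Otherwise, write $p-1=r_0+\dots+r_k$ with integers $r_i\ge 2$ that differ by at most one, and put

$$\varphi(r)=\frac{r+1}{r-1},\qquad L=\sum_{i=0}^k\varphi(r_i),\qquad \rho(p,k)=1+\frac1L .\tag{4}$$

**Table 1.** Values of $\rho(p,k)$

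| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $k=0$ | 1 | 4/3 | 3/2 | 8/5 | 5/3 | 12/7 | 7/4 | 16/9 | 2 |
| $k=1$ | 1 | 1 | 1 | 7/6 | 6/5 | 5/4 | 14/11 | 13/10 | 3/2 |
| $k=2$ | 1 | 1 | 1 | 1 | 1 | 10/9 | 9/8 | 8/7 | 4/3 |

## 3. Polyhedral properties

We first characterize the boxes that meet the $T$-join polytope. The statement is modeled on the corresponding result of Seymour (1979) for the cone of circuits.

**Proposition 2.** *Let $0\le l\le u\le 1$. Some convex combination $y$ of $T$-joins satisfies $l\le y\le u$ if and only if*

$$\sigma(S,F):=u(\delta(S)\setminus F)+\sum_{e\in F}(1-l_e)\ge1\qquad((S,F)\text{ admissible}).\tag{5}$$

*Proof.* Necessity follows from (3). For sufficiency, replace $[l,u]$ by a sub-box that satisfies (5) and minimizes $\sum_e(u_e-l_e)$. If $l=u$, we are done by (B).

Suppose $l_e<u_e$. Since $l_e$ cannot be raised, some admissible $(S_1,F_1)$ with $e\in F_1$ has $\sigma=1$. Since $u_e$ cannot be lowered, some admissible $(S_2,F_2)$ with $e\in\delta(S_2)\setminus F_2$ has $\sigma=1$. In the sum $\sigma(S_1,F_1)+\sigma(S_2,F_2)=2$, edge $e$ contributes $1-l_e+u_e>1$. All other edges together therefore contribute less than 1.

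Another edge lying in both cuts and in exactly one of $F_1,F_2$ would contribute at least 1, so there is none. Hence $F=(F_1\triangle F_2)\setminus\{e\}$ is contained in $\delta(S)$, where $S=S_1\triangle S_2$. The pair $(S,F)$ is admissible, because $|F|+|S\cap T|\equiv 1+1-1\pmod 2$. Each edge of $\delta(S)$ contributes the same amount to $\sigma(S,F)$ as to the sum above. Thus $\sigma(S,F)<1$, a contradiction. □

**Proposition 3.** *For every instance and every $k\ge0$,*

$$LB_\infty\le LB_k+\frac{c(B)}{k+1}\le\Big(1+\frac{p-1}{p\,(k+1)}\Big)LB_k .$$

*The supremum of $LB_\infty/LB_k$ over all instances is $(k+2)/(k+1)$.*

*Proof.* The second inequality follows from Proposition 1. For the first, take $x\in P_k$. We correct its parity and then restore connectivity.

*Parity.* The bounds $u=x$ and $l=\frac k{k+1}x$ satisfy (5). For $|F|\le k$ this follows from (3), and for $|F|\ge k+1$ it follows from $1-l_e\ge\frac1{k+1}$. By Proposition 2, some convex combination of $T$-joins has the form

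$$y=\frac{kx+a}{k+1},\qquad 0\le a\le x .$$

*Connectivity.* By (C), there is a random spanning tree $K$ of $G/R$ with $\Pr[e\in K]\le x_e$. Keep each edge $e$ of $K$ with probability $a_e/x_e$, obtaining $K'$. A minimum spanning tree contains a minimum spanning tree of every contraction. Hence some $A\subseteq B$ with $c(A)\le c(K\setminus K')$ makes $K'\cup A$ connected. With $w_e=\Pr[e\in A]$ for $e\in B$, we get $cw\le c(x-a)$, and $a(\delta(S))+w(\delta(S)\cap B)\ge1$ on every component cut.

Put $t_e=(1+w_e)/(k+1)$ for $e\in B$. Since $B$ meets every component cut, each such cut satisfies

$$y(\delta(S))+t(\delta(S)\cap B)\ge\frac{2k+1+1}{k+1}=2.\tag{6}$$

Moreover, $cy+ct\le cx+c(B)/(k+1)$.

Now draw a random $T$-join with mean $y$. For $e\in B$, let $\pi_e$ be the probability that it contains neither twin of $e$. When this happens, add both twins with probability $\min\{1,t_e/(2\pi_e)\}$. The result is still a $T$-join. Its mean $y'$ therefore satisfies (1) and (3), and $cy'\le cy+ct$.

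Consider a component cut. If it contains some $e\in B$ with $t_e\ge2\pi_e$, the new join always crosses it. The number of crossings is even, because $|S\cap T|$ is even, so it is at least 2. Otherwise $y'(\delta(S))$ equals the left side of (6). Thus $y'\in P_\infty$.

*Sharpness.* Join vertices $s$ and $s'$ by $k+1$ internally disjoint paths of non-required unit-cost edges, each with $r\ge2$ inner vertices. Put each inner vertex on a required triangle of its own. Join another vertex of each triangle to a common vertex $o$ by a non-required *spoke* of cost $1-\varepsilon$. Add required edges $so$ and $os'$, and also $ss'$ if $k$ is even. Required edges cost $r+1$.

The tree $B$ consists of the spokes. By the Remark, the incidence vector of the paths lies in $P_k$, so $LB_k\le(k+1)(r+1)$.

Let $x\in P_\infty$ have total value $\xi$ on the paths, $\zeta$ on the spokes and $h$ on the required edges. For $0\le j\le r$, let $S_j$ consist of $s$ and the first $j$ inner vertices of every path. Let $F_j$ be the $k+1$ path edges in $\delta(S_j)$. This pair is admissible, and (3) gives $x(F_j)\le k+h$. Hence $\xi\le(r+1)(k+h)$. Summing (2) over the triangles of the inner vertices gives $2\xi+\zeta\ge2(k+1)r$. Consequently

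$$\frac{cx}{1-\varepsilon}\ge \xi+\zeta+(r+1)h\ge 2(k+1)r-k(r+1)=(k+2)r-k .$$

Let $r\to\infty$ and $\varepsilon\to0$. □

## 4. Integer solutions

Suppose that the variables of a set $H$ equal 1. An inequality of order at most $k$ is then automatically satisfied on any cut with more than $k$ edges of $H$. The next result shows that the remaining cuts still yield a cheap join, provided that it may use a fraction $1/(k+1)$ of $H$. Fact (A) would give its two bounds only on average over a random join. We need both for the same join.

**Proposition 4.** *Let $H\subseteq\overline E$, let $W\subseteq V$ have even size, and let $x\ge0$ satisfy*

$$x(\delta(S)\setminus H)\ge1\quad\text{for every $W$-cut with }|\delta(S)\cap H|\le k.\tag{7}$$

*Put $D=\sum_{e\notin H}c_ex_e$. For every $w\in\mathbb R_+^H$ there is a $W$-join $J$ such that*

$$c(J\setminus H)\le D\qquad\text{and}\qquad w(J\cap H)\le\frac{w(H)}{k+1}.$$

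*Proof.* Let $\mathcal J$ be the family of $W$-joins with $c(J\setminus H)\le D$, and suppose that the statement fails. After scaling $w$, or taking $w=0$ if $\mathcal J$ is empty, we have

$$w(H)<k+1,\qquad w(J\cap H)\ge1\quad(J\in\mathcal J).$$

Choose $D'>D$ such that $c(J\setminus H)\ge D'$ for all $W$-joins outside $\mathcal J$. Call $\lambda\in\mathbb R_+^H$ *sufficient* if

$$c(J\setminus H)+\lambda(J\cap H)\ge D'\quad\text{for every $W$-join }J.$$

The vector $D'w$ is sufficient. Let $\lambda$ be a sufficient vector with $\lambda(H)$ minimum.

By (A), there is a packing of $W$-cuts of total weight at least $D'$, with capacities $\lambda$ on $H$ and $c$ elsewhere. By (7), the cuts with at most $k$ edges of $H$ have total weight at most $D$. Hence some cut $\delta(S)$ with at least $k+1$ edges of $H$ has weight $\varepsilon>0$. Put

$$\lambda'=\lambda-\varepsilon\chi^{\delta(S)\cap H}+\varepsilon w .$$

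Then $\lambda'\ge0$ and $\lambda'(H)<\lambda(H)$. The packing without $\delta(S)$ shows that every $W$-join satisfies

$$c(J\setminus H)+\lambda'(J\cap H)\ge D'-\varepsilon+\varepsilon\, w(J\cap H).$$

For $J\in\mathcal J$ the right side is at least $D'$. For the other joins, $c(J\setminus H)\ge D'$ already. So $\lambda'$ is sufficient, contradicting the choice of $\lambda$. □

We now correct parity partly by deleting edges, and reconnect with doubled edges. Both devices are familiar from the TSP (Mömke and Svensson, 2016; Sebő and van Zuylen, 2019).

**Definition.** A *skeleton* is a subset of $\overline E$ with at least two edges in every component cut.

**Proposition 5.** *If $x\in P_k$ equals 1 on a skeleton, then $z^*\le\rho(p,k)\,cx$. In particular, $z^*\le\rho(p,k)\,z_k$, and $z_k=z^*$ whenever $p\le2k+2$.*

*Proof.* The support of a binary point of $P_k$ is a skeleton, so it suffices to prove the first statement. Let $H$ be the skeleton, and assume that $\Delta=z^*-cx$ is positive.

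Put $W=T\triangle\mathrm{odd}(H)$. If $\delta(S)$ is a $W$-cut, then $(S,\delta(S)\cap H)$ is admissible. Hence (3) implies (7), and Proposition 4 applies with $D=cx-c(H)$. Fix a spanning tree $K\subseteq H$ of $G/R$. We claim that every $W$-join $J$ with $c(J\setminus H)\le D$ satisfies

$$|J\cap K|\ge2\qquad\text{and}\qquad c(J\cap H)\ge\Delta\,\varphi(|J\cap K|).\tag{8}$$

The set $H\triangle J$ is a $T$-join of cost at most $cx-c(J\cap H)$. Let $R\cup(H\setminus J)$ have $s+1$ connected components, so that $s\le|J\cap K|$. If $s=0$, then $H\triangle J$ is feasible, contrary to $\Delta>0$.

Otherwise, shrink these $s+1$ components. The edges of $H$ between them all belong to $J$, and they cross every cut at least twice. By Proposition 1, they contain a spanning tree of cost at most $\frac s{s+1}c(J\cap H)$. Adding two copies of this tree to $H\triangle J$ gives an RPP solution. Therefore

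$$\Delta\le\frac{s-1}{s+1}\,c(J\cap H).$$

This forces $s\ge2$, and (8) follows because $\varphi$ is decreasing.

Apply Proposition 4 with $w=\chi^K$. By (8), $2\le(p-1)/(k+1)$, that is, $p\ge2k+3$. Thus $\Delta>0$ is impossible when $p\le 2k+2$.

Now let $p\ge2k+3$ and $r=\lfloor(p-1)/(k+1)\rfloor$. Let $\alpha-\beta t$ be the affine function that agrees with $\varphi$ at $r$ and $r+1$. Then $\beta>0$ and $L=(k+1)\alpha-\beta(p-1)$. By convexity, $\varphi(t)\ge\alpha-\beta t$ for all integers $t\ge2$. Apply Proposition 4 with $w=c+\Delta\beta\chi^K$ on $H$. By (8), the resulting join satisfies

$$\Delta\alpha\le w(J\cap H)\le\frac{c(H)+\Delta\beta(p-1)}{k+1}.$$

Hence $\Delta L\le c(H)\le cx$, as required. □

The equality $z_k=z^*$ concerns values only. An optimal point of the truncated program may still have wrong vertices.

## 5. Branch-and-cut trees

**Definition.** A *search tree* is a finite binary tree in which each inner node fixes one variable to 0 in one son and to 1 in the other. Each node carries a relaxation, restricted by the fixings made above it. The tree *proves* a bound if, at every leaf, all points of the relaxation cost at least that bound.

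A completed branch-and-cut run with branching on variables yields a tree that proves $z^*$. We build a small tree by applying the following rule at each node.

**Step 1 (Cut selection).** *Let $H$ be the set of edges fixed to 1. Choose a component cut with the fewest edges of $H$.*

**Step 2 (Leaf test).** *If the cut contains at least two edges of $H$, or has no unfixed variable, make the node a leaf.*

**Step 3 (Branching).** *Otherwise, branch on any unfixed variable of the cut.*

**Proposition 6.** *With the relaxation $P_k$, every instance has a search tree with at most $(m+1)^{2p-2}$ leaves that proves $z^*/\rho(p,k)$. If $k\ge p-1$, there is a tree with at most $(m+1)^{p-1}$ leaves that proves $z^*$.*

*Proof.* At a leaf, either (2) is infeasible or $H$ is a skeleton. The bound follows from Proposition 5.

Along a branch, each edge fixed to 1 merges two components of $H$ in $G/R$, until $H$ is a spanning tree. After that, each such edge destroys a bridge of $H$ and creates none. Hence $|H|\le2p-2$. Distinct leaves have distinct sets $H$, since they disagree on the variable at which their branches part. This gives the count.

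If $k\ge p-1$, replace "two edges" by "one edge" in Step 2. Then $|H|\le p-1$, and $H$ is a spanning tree at every feasible leaf. For a point $x$ at such a leaf, (7) covers all $W$-cuts, where $W=T\triangle\mathrm{odd}(H)$. By (A), some $W$-join costs at most $cx-c(H)$. Adding it to $H$ gives an RPP solution, so $cx\ge z^*$. □

Both trees also supply an optimal solution. At every leaf where $H$ connects $G/R$, add to $H$ a cheapest $(T\triangle\mathrm{odd}(H))$-join. The result is feasible, and it is optimal at any leaf that contains an optimal binary solution.

## 6. Hard instances

The points constructed in this section vanish on the second twin of every pair. The lower bounds therefore also cover the three-way branching of Ghiani and Laporte, which amounts to two binary branchings with the son that uses only the second twin discarded.

The basic example for $k=1$ is a hexagon of non-required unit-cost edges. Two opposite vertices are joined by a required edge of cost 1, and each of the other four lies on a required triangle of its own. The hexagon is a point of $P_1$ of cost 6, while $z^*=7$. It has the shape of a path-bridge configuration (Letchford, 1997).

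Single-vertex inequalities cut this point off. To defeat them, we hide each wrong vertex in an expander, as in the parity formulas of Tseitin studied by Urquhart (1987). Our leaf count follows the usual adversary argument for such formulas.

We allow a much stronger relaxation than $P_k$. At a given node, let $I(U)$ be the set of binary points of $P_k$ that obey the fixings and have no wrong vertex in $U$. Put

$$Q_{k,q}=\bigcap_{U\subseteq V,\ |U|\le q}\operatorname{conv} I(U).$$

This set lies in $P_k$ and satisfies every inequality (3) with $|S|\le q$. For $q\ge1$, it therefore incorporates all the cuts of the Ghiani–Laporte algorithm when $k=1$.

**Proposition 7.** *Fix $k\ge0$, $p\ge2k+3$ and $\varepsilon>0$. For every large even $n$ there is an instance with $p$ components, $\Theta(n)$ vertices and degrees bounded in terms of $k$, such that:*

*a) $z_k\le(1+\varepsilon)z^*/\rho(p,k)$;*

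*b) every search tree with relaxations $Q_{k,n/2}$ that proves a bound above $(1+\varepsilon)z^*/\rho(p,k)$ has at least $2^{n/3}$ leaves.*

*Proof.* For a suitable constant $d$ and all large even $n$, there is a simple $d$-regular graph $X$ on $\{1,\dots,n\}$ with $|\delta_X(S)|\ge3|S|$ whenever $|S|\le n/2$ (Bollobás, 1988). For any set $A$ of at most $n/2$ of its edges, two properties hold.

(i) *$X-A$ has a 2-edge-connected component with more than $n/2$ vertices*, which we call its *core*. Otherwise at least $3n/2$ edges of $X$ would join distinct such components. But each of these edges lies in $A$ or is one of at most $n-1$ bridges of $X-A$.

(ii) *$X-A$ has at most $1+|A|/3$ connected components.* Indeed, the set $S$ of vertices not connected to the core has $|S|<n/2$ and $\delta_X(S)\subseteq A$.

*The instance.* A *hub* consists of $X$ together with, for each $i<n$, $k+1$ paths of length two from $i$ to $i+1$ through new vertices. We call these paths *rails*. Take two hubs, and denote the copies of $i$ by $i'$ and $i''$. All hub edges are required and have positive costs totalling at most $\varepsilon L$.

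Add a required edge $1'1''$ and, if $k$ is even, a required edge $2'2''$, each of cost 1. Join $1'$ to $1''$ by $k+1$ internally disjoint non-required *routes*. Route $i$ has $r_i$ inner vertices, as in (4), and its edges cost $1/(r_i-1)$ each. Finally, put each inner vertex on a required unit-cost triangle of its own. There are $1+\sum_i r_i=p$ components, and the routes cost $L$ in total.

*The optimum.* In an RPP solution, all edges of a route have multiplicities of the same parity. If these are odd, route $i$ costs at least $\varphi(r_i)$. If they are even, connectivity allows at most one zero, and the route costs at least $2r_i/(r_i-1)=\varphi(r_i)+1$. If all routes are odd, parity across the cut around one hub forces an additional copy of a required edge between the hubs. In every case,

$$z^*\ge L+1=\rho(p,k)\,L.\tag{9}$$

*Cheap points.* For $Y\subseteq E(X)$, let $x(Y)$ equal 1 on the routes (first twins only), on the rails and on both copies of $Y$, and 0 elsewhere. It satisfies (2) and costs at most $(1+\varepsilon)L$.

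Its wrong vertices come in pairs $i',i''$, and we call such an index $i$ a *defect* of $Y$. The number of defects is odd, because an odd number of edges of $R+x(Y)$ leave each hub. Taking the symmetric difference of $Y$ with a path changes the status of exactly the two ends of the path. Hence some $Y$ has exactly one defect $v$.

For any such $Y$, the rails and routes contain $k+1$ edge-disjoint paths from $v'$ to $v''$. So $x(Y)\in P_k$ by the Remark. With (9), this proves a).

*Live states.* A *state* is a pair $A_1\subseteq A\subseteq E(X)$ with $|A|\le n/2$. Let $\mathcal Y_v$ be the family of sets $Y$ with $Y\cap A=A_1$ whose only defect is $v$. The state is *live* if $\mathcal Y_v\neq\emptyset$ for some $v$ in the core of $X-A$.

In a live state, the defect can be moved along paths inside the core. So $\mathcal Y_v$ is nonempty for every core vertex $v$, and it is a coset of the cycle space of $X-A$. A uniform member of $\mathcal Y_v$ contains each non-bridge of $X-A$ with probability 1/2. Its value on a bridge is constant, and this value does not depend on $v$, since paths inside the core use no bridge. Hence the average $\bar x$ of $x(Y)$ over $\mathcal Y_v$ is the same for all core vertices $v$.

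Suppose that all $x(Y)$ with $Y\cap A=A_1$ obey the fixings of some node. Given $|U|\le n/2$, property (i) provides a core vertex $v$ with $v',v''\notin U$. Then $\bar x\in\operatorname{conv}I(U)$. Thus $\bar x\in Q_{k,n/2}$ and $c\bar x\le(1+\varepsilon)L$. By (9), that node is not a leaf of a tree as in b).

*Counting leaves.* Walk down such a tree from the root, starting in the live state $A=A_1=\emptyset$. If the branching variable has the same value in all $x(Y)$ with $Y\cap A=A_1$, follow that value.

Otherwise the variable belongs to a copy of an edge $f\in E(X)\setminus A$. Choose $v$ in the core of $X-A-f$, which is contained in the core of $X-A$. Draw $Y\in\mathcal Y_v$ uniformly and follow its value on $f$. Add $f$ to $A$, and also to $A_1$ if $f\in Y$. The new state is live. Unless $f$ was a bridge of $X-A$, each son had probability 1/2.

The walk meets no leaf, so we can stop it when $|A|$ first reaches $n/2$. By (ii), at most $n/6$ of the edges of $A$ were bridges when they were added. Each stopping node therefore has probability at most $2^{-n/3}$. No stopping node lies below another, so the tree has at least $2^{n/3}$ leaves. □

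Our last result shows that the exponent $p-1$ in Proposition 6 cannot be lowered, even with many further cuts.

**Definition.** A binary vector $x$ is *feasible for a partition* of $V$ if $R+x$ is connected and has even degrees after each part is shrunk to a vertex. An inequality is a *$g$-part inequality* if there is a partition into at most $g$ parts such that all vectors feasible for it satisfy the inequality.

This is the idea of the local cuts of Applegate, Bixby, Chvátal and Cook (2001). Inequalities (2) and (3) have two parts. The K-C inequalities (Corberán and Sanchis, 1994) and the path-bridge inequalities (Letchford, 1997) have at most $p+1$.

**Proposition 8.** *For all $p\ge2$, $g\ge2$ and $n\ge1$ there is an instance with $p$ components and $m=O(pgn)$ on which every search tree proving $z^*$ has at least $n^{p-1}$ leaves, when the relaxation consists of (1) and all $g$-part inequalities.*

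*Proof.* For each $i<p$, take $n$ cycles of non-required edges, all of them vertex-disjoint. Each consists of a *detour* $v_0v_1\dots v_{2g}$, with edges of cost 2, and a *shortcut* $v_0v_{2g}$ of cost $4g-2$. Vertices of odd index are assigned to $C_i$, and those of even index to $C_p$.

Give each component a new center. Join each end of a shortcut to the center of $C_p$ by a required edge. Put every other cycle vertex on a required triangle with its center and a new vertex. Required edges cost $4gpn$. The set $T$ consists of the ends of the shortcuts.

A solution that adds no required edge spends at least $4g-2$ on each cycle. It spends at least $4g$ on a cycle that connects two components, and it needs such a cycle for each $i<p$. Hence $z^*=(p-1)(n(4g-2)+2)$, which is less than the cost of one required edge. Taking one detour for each $i$, and shortcuts elsewhere, gives $n^{p-1}$ optimal solutions.

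Suppose two of them, $x$ and $x'$, obey the fixings of the same leaf. On some cycle, $x$ takes the detour and $x'$ takes the shortcut. None of the variables they use on this cycle is fixed. Let $x^0$ be obtained from $x$ by taking the shortcut there. Then $\bar x=(x+x^0)/2$ obeys the fixings and costs $z^*-1$.

Consider any partition into at most $g$ parts. Two of the vertices $v_0,\dots,v_g$ of this cycle lie in the same part. Let $K$ be the portion of the detour between them. The vectors $x-\chi^K$ and $x^0+\chi^K$ are binary and give even degrees after shrinking. Each contains an edge of this detour, so each connects all components. Both are therefore feasible for the partition, and their midpoint is $\bar x$.

Thus $\bar x$ satisfies all $g$-part inequalities, and the tree does not prove $z^*$. The $n^{p-1}$ solutions must lie in distinct leaves. □

## 7. Conclusions

With $p$ components, $\lfloor(p-1)/2\rfloor$ is the least order of cocircuit inequalities that always gives the correct integer value. For fixed $p$, it is also the least order that always admits polynomial trees with branching on variables. Below this order, both limitations are measured by the same number $\rho(p,k)$.

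The R-odd and R-even inequalities suffice for up to four components and lose a factor of at most 3/2 relative to the full family. If no vertex is R-odd, only odd orders occur and $P_1=P_2$, so these guarantees improve to six components and 4/3.

Two questions remain. Proposition 3 is shown to be sharp only as $p$ grows, and we do not know whether $LB_\infty\le\rho(p,k)LB_k$ always holds. Our lower bounds also assume branching on single variables, and we do not know how much branching on general disjunctions can save.
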